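# Consistency problem for one-variable patterns is decidable in almost quadratic time

Claude

*Autonomous unpublished manuscript*

## Abstract

The consistency problem asks for a pattern separating given positive and negative examples of total length $n$. We solve it for one-variable patterns in deterministic time $n^{2+o(1)}$. Under the Strong Exponential Time Hypothesis the exponent 2 is optimal, even for three binary examples. We also extend polynomial decidability to patterns made of any fixed number of one-variable blocks, and to minimizing the number of misclassified examples.

## 1 Introduction

A pattern is a string of constants and variables. Its language consists of the strings obtained when each variable is uniformly replaced by a nonempty constant string. Inferring a pattern from examples is a basic task of learning theory, and patterns with one variable are its first nontrivial case.

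Angluin [1] introduced these languages and showed how to find a descriptive one-variable pattern for positive data of size $n$ in time $O(n^4\log n)$. Erlebach et al. [5] reduced the time to $O(n^2\log n)$.

When negative data are given as well, we obtain the *consistency problem*. Ko and Tzeng [9] proved it $\Sigma_2^p$-complete for unrestricted patterns. Fernau et al. [6] studied it for structurally restricted classes, and Stephan et al. [13] studied the parameterized complexity of consistent learning.

The closest earlier work is the report of Sakamoto [12], whose main theorem states that the consistency problem for one-variable patterns is in P. The report gives no exponent. Its proof also uses a uniqueness property that fails in general, as we point out in Section 2, so we do not rely on it.

Our tools come from two other lines of research. Laine and Plandowski [10] described the infinite solution sets of word equations in one variable, and Nowotka and Saarela [11] proved that the finite ones have at most three elements. Backurs and Indyk [2] and Day et al. [4] derived quadratic lower bounds for matching regular expressions and gapped subsequences from the Orthogonal Vectors problem.

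In this paper we determine the time exponent of the problem. Section 3 gives an $n^{2+o(1)}$ algorithm for any number of examples. Section 4 shows that time $O(n^{2-\eta})$ with $\eta>0$ would refute the Strong Exponential Time Hypothesis. Section 5 treats patterns with several variables that split into $k$ one-variable blocks. For them, a pattern with the fewest errors can be found in time $n^{O(k)}$, and the linear growth of the exponent is necessary under the Exponential Time Hypothesis. We do not settle the case of two variables that alternate an unbounded number of times.

## 2 Preliminaries

We write $||S||$ for the size of a set $S$, $|w|$ for the length of a string $w$, $w[i]$ for its $i$-th symbol, and $\varepsilon$ for the empty string. If $w=\alpha\beta\gamma$, then $\beta$ occurs in $w$ at *offset* $|\alpha|$. Two strings are *comparable* if one is a prefix of the other. A nonempty string is *primitive* if it is not a power of a shorter string. Every nonempty string is a power of a unique primitive string, its *root*.

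Let $\Sigma$ be an alphabet, let $x\notin\Sigma$, and let $Pat=(\Sigma\cup\{x\})^+$. For $\sigma\in(\Sigma\cup\{x\})^*$, let $\sharp(\sigma,x)$ be the number of occurrences of $x$, and let $\sigma(u)$ be the result of replacing each of them by $u$. Thus
$$|\sigma(u)|=|\sigma|+\sharp(\sigma,x)(|u|-1).$$
The language of $\pi\in Pat$ is $L(\pi)=\{\pi(u)\mid u\in\Sigma^+\}$. Two patterns $\sigma,\sigma'$ *agree* on $u$ if $\sigma(u)=\sigma'(u)$.

The input consists of disjoint finite sets $S_1,S_0\subseteq\Sigma^+$ of positive and negative examples. We put $S=S_1\cup S_0$ and $n=\sum_{w\in S}|w|$. Running times refer to a random access machine with words of $O(\log n)$ bits, where a symbol fits in a word.

**Definition 1** A pattern $\pi$ is *consistent* if $L(\pi)\cap S=S_1$. The consistency problem for a class of patterns asks whether the class contains a consistent pattern.

A *periodic family* is a set $(\alpha\beta)^*\alpha\setminus\{\varepsilon\}$ with $\alpha\beta$ primitive. Suppose that it contains $u_1$ and $u_2$ with $|u_1|<|u_2|$. Then $\rho=\alpha\beta$ is the root of the prefix of $u_2$ of length $|u_2|-|u_1|$. The family consists of the nonempty prefixes of $\rho\rho\rho\cdots$ whose length is congruent to $|u_1|$ modulo $|\rho|$. Hence two distinct strings lie in at most one periodic family.

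The following result combines the theorems of [10] and [11] mentioned above. They are Theorems 6 and 25 in the arXiv version of [11].

**Proposition 1** For distinct $\sigma,\sigma'\in Pat$, the set of nonempty strings on which they agree either has at most three elements or is a periodic family.

The finite case does occur. An equation in [11] yields the patterns
$$xbxxbaaba\qquad\text{and}\qquad xbaabaxbx,$$
which agree on $a$ and on $aaba$. They have the same numbers of constants and variables, and both begin with $x$. Yet they distribute their variables over the four runs of $a$ in $abaabaaba$ as $(1,2,0,0)$ and $(1,0,1,1)$. The proof in [12] takes this distribution to be unique.

The *Orthogonal Vectors* problem gives $y_1,\dots,y_N,y'_1,\dots,y'_N\in\{0,1\}^d$ and asks whether some $y_i$ and $y'_{i'}$ have no common 1. Under the Strong Exponential Time Hypothesis, it has no $O(N^{2-\eta}d^{O(1)})$ algorithm for any $\eta>0$ [14]. Under the Exponential Time Hypothesis, the existence of a $k$-clique in an $N$-vertex graph cannot be decided in time $f(k)N^{o(k)}$ for any computable $f$ [3].

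## 3 Almost quadratic decidability of consistency problem

We shall build patterns from left to right and record which examples they can still generate. The first two lemmas will show that few different records arise.

A subset $T$ of $U\subseteq\Sigma^+$ is a *test set* for $U$ if any two patterns that agree on all of $T$ agree on all of $U$.

**Lemma 1** Let $U_0\subseteq U\subseteq\Sigma^+$ and $||U_0||\le3$. Then $U$ has a test set $T\supseteq U_0$ with $||T||\le4$.

PROOF. If $||U||\le4$, take $T=U$. Otherwise enlarge $U_0$ to three strings $u_1,u_2,u_3$ of $U$. Let $F$ be the periodic family containing $u_1$ and $u_2$, or $F=\emptyset$ if there is none. Add a fourth string of $U$ to obtain $T$, choosing it so that $T\not\subseteq F$ whenever $U\not\subseteq F$.

Suppose that distinct patterns agree on $T$. By Proposition 1, they agree exactly on $F$. Then $T\subseteq F$, and so $U\subseteq F$. □

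An example of Hamai [7] shows that the number four cannot be lowered.

**Lemma 2** Let $u,u'\in\Sigma^+$ be incomparable, let $w,w'\in\Sigma^+$, and let $\ell\ge0$. Let $Q$ be the set of $\sigma\in(\Sigma\cup\{x\})^*$ with $|\sigma|\le\ell$ such that $\sigma(u)$ is a prefix of $w$ and $\sigma(u')$ is a prefix of $w'$. Then $||Q||\le\ell+1+|w|$.

PROOF. The set $Q$ is closed under prefixes, so we view it as a tree. A node $\sigma$ has at most one child ending in a constant, and possibly the child $\sigma x$.

Suppose that $\sigma x\in Q$ and $\sigma\gamma\in Q$ with $\gamma\in\Sigma^+$. If $\sigma\gamma x\in Q$, then $u$ is a prefix of $\gamma u$ and $u'$ is a prefix of $\gamma u'$. Both are then prefixes of $\gamma\gamma\cdots$, which is impossible. Moreover, $\gamma$ is comparable with both $u$ and $u'$. If $|\gamma|\ge|u|$, then $u$ is a prefix of $\gamma$ and hence comparable with $u'$, which is again impossible. So at a node with two children, the subtree of the constant child is a path of fewer than $|u|$ nodes.

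Follow the path from the root that takes the child ending in $x$ whenever there is one. It has at most $\ell+1$ nodes and appends $x$ at most $|w|/|u|$ times. Hence at most $|w|$ nodes lie outside it. □

If $||S_1||\le1$, some constant pattern is consistent. We therefore assume $||S_1||\ge2$, so that every consistent pattern contains $x$. Fix a shortest positive example $w_1$, put $\ell=|w_1|$, and fix another positive example $w_2$. For a consistent $\pi$ and $w\in S_1$, let $u_w$ be the string with $\pi(u_w)=w$. We consider two cases.

**Case A.** Two of the strings $u_w$ begin with different symbols.

**Case B.** The string $u_{w_1}$ is a single symbol, and every $u_w$ begins with it.

The normalization in Lemma 3 and the parallel scan in Lemma 4 follow ideas used for positive data in [5].

**Lemma 3** Every longest consistent pattern is in Case A or Case B.

PROOF. Let $\pi$ be consistent and in neither case. All $u_w$ begin with the same symbol $a$. They all have length at least two, because $u_{w_1}$ is a shortest one. Replace each $x$ in $\pi$ by $ax$. The new pattern is longer, it generates $S_1$, and its language is contained in $L(\pi)$. So it is consistent too. □

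**Lemma 4** A list of consistent patterns that includes all those in Case A can be computed in time $O(n^2\log n)$.

PROOF. In Case A, the part of $\pi$ before its first $x$ is the longest common prefix of $S_1$. Let $p$ be its length, and choose $w,w'\in S_1$ with $w[p+1]\ne w'[p+1]$. If there are no such examples, Case A does not occur.

Try all values $j=\sharp(\pi,x)$ and $m=|u_{w_1}|$. Since $jm\le\ell$, there are $O(n\log n)$ choices. Each determines $|u_w|=m+(|w|-\ell)/j$, and likewise $|u_{w'}|$.

Now scan $w$ and $w'$ together. If their next symbols are equal, the next symbol of $\pi$ must be that constant, since $u_w[1]\ne u_{w'}[1]$. If they differ, it must be $x$, and we skip $|u_w|$ and $|u_{w'}|$ symbols respectively. So each choice gives at most one pattern, in time $O(n)$.

Its consistency is also tested in time $O(n)$. Indeed, the length of an example and the position of the first $x$ determine the only possible substitution. □

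In Case B we have $|\pi|=\ell$ and $|u_{w_2}|\ge2$. Hence $j=\sharp(\pi,x)$ divides the positive integer $|w_2|-\ell$. Fix such a divisor $j\le\ell$, and put
$$m_w=1+(|w|-\ell)/j\qquad(w\in S).$$
Let $R$ be the set of $w\in S\setminus\{w_1,w_2\}$ for which $m_w$ is a positive integer. Let $C$ be the set of pairs $(w,u)$ such that $w\in R$, $|u|=m_w$, and $u$ occurs in $w$ at $j$ or more offsets. Every $w\in R$ has length at least $\ell$ and belongs to at most $|w|/j$ pairs. Thus
$$||R||\le n/\ell,\qquad ||C||\le n/j. \tag{1}$$

As in Angluin's pattern automata [1], we place prefixes of patterns on a grid. A string $\sigma$ *ends at* the point $(|\sigma|,\sharp(\sigma,x))$. The point $(\ell,j)$ is *final*, and the $j\ell$ points $(p,r)$ with $0\le p<\ell$ and $0\le r<j$ are *inner*. The *label* of an inner point $(p,r)$ is the substring of $w_2$ of length $m_{w_2}$ at offset $p+r(m_{w_2}-1)$.

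Let $v$ be a label. A *stop* for $v$ is an inner point labelled $v$ or the final point. A string $\sigma$ is *$v$-viable* if it contains $x$, $\sigma(v[1])$ is a prefix of $w_1$, and $\sigma(v)$ is a prefix of $w_2$. For such a string put
$$A_v(\sigma)=\{(w,u)\in C\mid u\notin\{v[1],v\}\text{ and }\sigma(u)\text{ is a prefix of }w\}.$$
If $\sigma$ is $v$-viable and ends at a stop $z$ for $v$, we call $(v,z,A_v(\sigma))$ a *state* and $\sigma$ a *witness* of it. The state is inner or final according to $z$. In an inner state, $z$ determines $v$.

Let $\pi$ witness a final state $(v,z,A)$. Comparing lengths, we get $\pi(v[1])=w_1$, $\pi(v)=w_2$, and $\pi(u)=w$ for all $(w,u)\in A$. Conversely, if $\pi(u)=w\in S\setminus\{w_1,w_2\}$, then $(w,u)\in C$ and $u\notin\{v[1],v\}$. Hence
$$L(\pi)\cap S=\{w_1,w_2\}\cup\{w\mid (w,u)\in A\text{ for some }u\}. \tag{2}$$
Every consistent pattern in Case B with $j$ occurrences of $x$ witnesses a final state, with $v=u_{w_2}$. It therefore suffices to compute the final states. The next lemma is the main estimate.

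**Lemma 5** The sum of $||A||$ over all inner states $(v,z,A)$ is at most $5n^2$. There are at most $6n^2$ inner states.

PROOF. Take an inner state $(v,z,A)$ and a member $c=(w,u)$ of $A$. Let $U$ consist of $v[1]$, $v$ and the second components of the members of $A$. Apply Lemma 1 with $U_0=\{v[1],v,u\}$. It gives $c'=(w',u')\in A$, possibly equal to $c$, such that $T=\{v[1],v,u,u'\}$ is a test set for $U$. Assign the triple $(z,c,c')$ to the chosen state and member.

This assignment is injective. Suppose that $(v,z,A)$ and $(v,z,\tilde A)$, with witnesses $\sigma$ and $\tilde\sigma$, give the same triple. Both witnesses end at $z$. So their values at each member of $T$ are prefixes of equal length of one example, namely $w_1$, $w_2$, $w$ or $w'$. Thus they agree on $T$, and hence on $U$. This gives $A\subseteq\tilde A$, and the other inclusion follows by symmetry. It remains to count the assigned triples.

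First let $u$ and $u'$ be comparable. If $|u|\ge|u'|$, then $u'$ is the prefix of $u$ of length $m_{w'}$, so $c$ and $w'$ determine $c'$. The opposite case is symmetric. By (1), the number of these triples is at most
$$j\ell\cdot2\,||C||\cdot||R||\le2n^2.$$

Next let $u$ and $u'$ be incomparable. If the first $x$ of a witness is at offset $p<\ell$, then $u$ and $u'$ occur at offset $p$ in $w$ and $w'$. So $(w,w',p)$ determines $(c,c')$. By Lemma 2, at most $\ell+1+|w|\le3|w|$ points $z$ can accompany this pair. By (1), the number of these triples is at most
$$\sum_{w\in R}||R||\cdot\ell\cdot3|w|\le3n^2.$$

This proves the first claim. The second follows, since at most $j\ell\le n^2$ inner states have $A=\emptyset$. □

**Lemma 6** For fixed $j$, we can decide in time $O(n^2\log n)$ whether a final state has a consistent witness, and find such a witness if there is one.

PROOF. First tabulate the length of the longest common prefix of every two suffixes of examples. Dynamic programming does this in time $O(n^2)$, and two substrings can then be compared in constant time. In $O(n^2)$ further steps we compute $C$ and all labels, naming each substring of an example by its leftmost offset. We sort the inner points $(p,r)$ by label, then by $r$, then by $p$.

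To *complete* a string ending at $(p,r)$, for a label $v$, find the least $p'\ge p$ such that $(p',r)$ is a stop for $v$, and append $w_1[p+1]\cdots w_1[p']$. Binary search finds $p'$. We discard the string if there is no such stop or if the result is not $v$-viable. States are generated by two rules.

1. For each $0\le p<\ell$, let $v$ be the label of $(p,0)$, and complete $w_1[1]\cdots w_1[p]\,x$.
2. From a witness of an inner state at $(p,r)$, append either $x$ or $w_1[p+1]$, and complete the result for the same label.

In a witness of a final state, a constant at position $p$ equals $w_1[p]$, and each prefix followed by $x$ ends at a stop. Hence the rules produce every such witness.

The rules can be applied without writing the witnesses down. In rule 1, the only possible substitution for $w\in R$ is its substring of length $m_w$ at offset $p$. So all applications of this rule need $O(n)$ substring comparisons together.

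In rule 2, the whole appended string $\tau$ is a substring of $w_1$, possibly preceded by one $x$. It does not depend on the witness. For each $(w,u)\in A\cup\{(w_1,v[1]),(w_2,v)\}$ we test whether $\tau(u)$ occurs in $w$ at offset $p+r(|u|-1)$. Each test takes at most two substring comparisons. These tests determine viability and the new set $A$.

We keep each $A$ as a sorted list, and store the discovered states in a trie whose branchings are balanced search trees. Each inner state is expanded once, in time $O((1+||A||)\log n)$, including the storage of its at most two successors. By Lemma 5, the total is $O(n^2\log n)$.

Finally we test each final state by (2), in time $O(1+||A||)$. If one succeeds, we recover a witness from predecessor pointers. □

Let $\delta(n)$ be the largest number of divisors of a positive integer not exceeding $n$. It is classical that $\delta(n)=n^{O(1/\log\log n)}$ [8, Theorem 317].

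**Theorem 1** The consistency problem for one-variable patterns is decidable in deterministic time $O(\delta(n)\,n^2\log n)=n^{2+o(1)}$. If $S_1\ne\emptyset$ and a consistent pattern exists, a longest one is found within the same time.

PROOF. If $S_1=\emptyset$, take a constant string longer than all examples. If $S_1=\{w\}$, take $w$. Otherwise apply Lemma 4. If $|w_2|>\ell$, also apply Lemma 6 to each divisor $j\le\ell$ of $|w_2|-\ell$. Return the longest pattern found, or reject if none was found.

Every pattern found is consistent. All consistent patterns in Case A are found. If there is one in Case B, we find a consistent pattern of the same length $\ell$. Lemma 3 completes the proof. □

## 4 Quadratic hardness of consistency problem

We pass through a problem on sequences of positive integers, which we write as strings. A sequence $q$ *reduces to* $t$ if $t$ is obtained by decreasing some entries of $q$ by one and then deleting the zeros.

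We use $q\in\{1,2,3\}^*$ and $t\in\{1,2\}^*$. In this case $q$ reduces to $t$ exactly when $q$ can consume all of $t$ from left to right under the following rules:

- an entry 3 consumes a 2;
- an entry 2 consumes any one entry;
- an entry 1 consumes a 1 or nothing.

Take an instance of Orthogonal Vectors with $N,d\ge1$, and read the indices of the $y'_s$ modulo $N$. Put $\lambda=4d+6$ and
$$G_s=11\Big(\prod_{h=1}^d 2\,\beta_{s,h}\,2\,1\Big)2222,\qquad \beta_{s,h}=2-y'_s[h],$$
$$H_i=1\,22\Big(\prod_{h=1}^d\alpha_{i,h}\,222\Big)2222,\qquad \alpha_{i,h}=2+y_i[h].$$
Here products and exponents denote concatenation. The sequence $G_s$ has length $\lambda$, and $H_i$ is a 1 followed by $\lambda$ larger entries. Let
$$Y=G_0G_1\cdots G_{2N},\qquad K=3333\,H_1\cdots H_N\,1\,(2)^{\lambda-6}\,3333.$$
In the spirit of the reductions in [2, 4], an alignment of $K$ with $Y$ must pass between two harmless shifts, and it can do so only at an orthogonal pair.

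**Lemma 7** The sequence $K$ reduces to a substring of $Y$ if and only if there is an orthogonal pair.

PROOF. The string $2222$ occurs in $Y$ only at the ends of the $G_s$. So the first $3333$ must consume the end of some $G_s$. There are $N+1$ entries 1 in $K$. Let $c_i$ count those among the first $i$ that consume something. If $c_i$ is $0$, $1$ or $2$, then $\alpha_{i,h}$ faces the entry of $G_{s+i}$ at offset $2+4(h-1)+c_i$. This entry is $2$, $\beta_{s+i,h}$ or $2$ respectively.

Suppose that a reduction exists. After the first $3333$, it consumes $(N+1)\lambda-2+c_{N+1}$ entries and finishes at the end of some $G_{s'}$. Hence $c_{N+1}\equiv2\pmod\lambda$, and so $c_i=1$ for some $i\le N$. For no $h$ can we then have both $\alpha_{i,h}=3$ and $\beta_{s+i,h}=1$. Thus $y_i$ and $y'_{s+i}$ are orthogonal.

Conversely, let $y_i$ and $y'_{s+i}$ be orthogonal, where $0\le s<N$. Start at the last four entries of $G_s$, and let only the $i$-th and $(i+1)$-th entries 1 consume something. They face the first entry of $G_{s+i}$ and the second entry of $G_{s+i+1}$, which are both 1. Each $\alpha_{i,h}$ equal to 3 faces a 2 by orthogonality. Each $\alpha_{i',h}$ with $i'\ne i$ faces a 2 because $c_{i'}\in\{0,2\}$. The last $3333$ faces the end of $G_{s+N+1}$, and $s+N+1\le2N$. □

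Put $M=N\lambda$. For an integer $e\ge0$, chosen below, let
$$q=(12)^M(2)^M\,K\,(2)^M(21)^M(3)^e,\qquad t=(1)^{2M}\,Y\,(1)^{2M}(2)^e.$$
No two entries 1 are adjacent in $q$.

**Lemma 8** The sequence $q$ reduces to $t$ if and only if there is an orthogonal pair.

PROOF. In a reduction, the final $(3)^e$ consumes the final $(2)^e$. The part consumed by $K$ begins and ends with 2, so it lies inside $Y$. Lemma 7 gives an orthogonal pair.

Conversely, given an orthogonal pair, $K$ reduces to a substring of $Y$. This substring is longer than $(N+1)\lambda$, so the number $f$ of entries of $Y$ before it is at most $M$. Let $(12)^M$ consume $M+f$ ones, and let $(2)^M$ consume the next $M$ entries. This leads exactly to the start of the substring. The right side is symmetric. □

Let $a,b\in\Sigma$ be distinct. Define $\varphi(i)=a^i(ba)^i$, and extend $\varphi$ to sequences by concatenation. For $i\ge1$, the string $\varphi(i)$ begins with $a^ib$, so $\varphi$ is injective on sequences of positive integers. We use the two substitutions from the example in Section 2.

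**Lemma 9** There is $\sigma\in Pat$ with $\sigma(a)=a\varphi(t)$ and $\sigma(aaba)=a\varphi(q)$ if and only if $q$ reduces to $t$.

PROOF. Such a $\sigma$ amounts to a set of disjoint occurrences of $aaba$ in $a\varphi(q)$ whose replacement by $a$ gives $a\varphi(t)$.

In each factor $\varphi(i)$, the first $b$ is preceded by $aa$, and no other $b$ is. So there is exactly one occurrence of $aaba$ for each entry $i$ of $q$. If $i\ge2$, it lies inside $\varphi(i)$ and avoids the last symbol. If $i=1$, it consists of $\varphi(1)$ and the preceding $a$. Since $q$ has no adjacent ones, all these occurrences are disjoint.

Replacing an occurrence by $a$ deletes its final $aba$. This turns $\varphi(i)=a^{i-1}(aba)(ba)^{i-1}$ into $\varphi(i-1)$. The claim follows from $\varphi(0)=\varepsilon$ and the injectivity of $\varphi$. □

Let $j=1+\mathrm{sum}(q)-\mathrm{sum}(t)$, where $\mathrm{sum}$ adds the entries. For $e=0$ we have $\mathrm{sum}(q)=10M+\mathrm{sum}(K)$ and $\mathrm{sum}(t)\le8M+2\lambda\le10M$, so $j\ge3$. Increasing $e$ by one increases $j$ by one. By Bertrand's postulate, some $e=O(Nd)$ makes $j$ prime. With this $e$, define
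$$w_1=a\,bb\,a\varphi(t),\qquad w_2=aaba\,bb\,a\varphi(q),\qquad S_1=\{w_1,w_2\},\qquad S_0=\{aw_1\}.$$
Then $|w_2|-|w_1|=3j$, and $w_2$ has exactly $j$ more symbols $b$ than $w_1$.

**Lemma 10** These examples have a consistent one-variable pattern if and only if $q$ reduces to $t$.

PROOF. If $q$ reduces to $t$, take $\sigma$ from Lemma 9. The pattern $xbb\sigma$ generates $w_1$ and $w_2$, and it has $j$ occurrences of $x$. The lengths of the strings in its language are congruent modulo $j$, so it does not generate $aw_1$.

Conversely, let $\pi$ be consistent, with $\pi(u_1)=w_1$ and $\pi(u_2)=w_2$. The longest common prefix of $w_1$ and $w_2$ is $a$, so $\pi$ begins with $x$ or $ax$. Counting the symbols $b$ shows that $\sharp(\pi,x)$ divides the prime $j$. If $\sharp(\pi,x)=1$, then $\pi(au_1)=aw_1$, contrary to consistency. Therefore $\sharp(\pi,x)=j$ and $|u_2|=|u_1|+3$.

The string $bb$ occurs only once in $w_1$, so it does not occur in $u_1$. Since $w_1$ begins with $abb$ and $w_2$ with $aababb$, three possibilities remain.

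1. $\pi$ begins with $x$, and $(u_1,u_2)=(a,aaba)$.
2. $\pi$ begins with $x$, and $(u_1,u_2)=(ab,aabab)$.
3. $\pi$ begins with $ax$, and $(u_1,u_2)=(b,abab)$.

In the third, every $x$ is preceded by a constant $a$. Otherwise some $x$ supplies the second symbol of the only $bb$ in $w_1$. Then $\pi$ begins with $axx$, which gives $w_2[6]=a$, a contradiction. So replacing every $ax$ by $x$ turns the third possibility into the second. Replacing every $x$ by $xb$ turns the second into the first.

We thus obtain $\pi'$ with $\pi'(a)=w_1$ and $\pi'(aaba)=w_2$. It must have the form $xbb\sigma$, and Lemma 9 applies. □

**Theorem 2** Let $||\Sigma||\ge2$. Under the Strong Exponential Time Hypothesis, there is no $\eta>0$ such that the consistency problem for one-variable patterns is decidable in time $O(n^{2-\eta})$. This holds even for two positive examples and one negative example.

PROOF. We may assume $\eta<1$. The three examples have total length $O(Nd)$. They are constructed in time $(Nd)^{1+o(1)}$, using a sieve to find $j$. By Lemmas 8 and 10, such an algorithm would solve Orthogonal Vectors in time $O((Nd)^{2-\eta})$. □

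## 5 Tractability for patterns with several variables

We now allow variables $x_1,x_2,\dots$, each of which is uniformly replaced by its own nonempty string.

**Definition 2** A *$k$-block pattern* is a string $\sigma_1(\xi_1)\cdots\sigma_r(\xi_r)$, where $1\le r\le k$, each $\sigma_i\in Pat$, and each $\xi_i\in\{x_1,\dots,x_k\}$.

Different blocks may share their variable, and a block may contain any number of occurrences of it. The 1-block patterns are the one-variable patterns.

Let $W$ be the set of nonempty substrings of the examples, so that $||W||\le n^2$. The *behaviour* of $\sigma\in Pat$ is
$$B(\sigma)=\{(u,\sigma(u))\mid u\in W,\ \sigma(u)\in W\}.$$
A pattern that generates an example has length at most $n$ and uses only constants occurring in $S$. In the next lemma we consider only such constants.

**Lemma 11** In time $n^{O(1)}$ we can compute a set $E\subseteq Pat$ that contains, for every $\sigma\in Pat$ with $|\sigma|\le n$, a pattern of the same length and behaviour.

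PROOF. For each behaviour, use Lemma 1 to choose a test set for its set of first components. Keep only the at most four pairs whose first components lie in this test set. Suppose that $B(\sigma)$ and $B(\sigma')$ leave the same pairs. Then $\sigma$ and $\sigma'$ agree on both test sets, and hence on all first components of both behaviours. So $B(\sigma)=B(\sigma')$. Consequently there are at most $(n^4+1)^4$ behaviours.

The set $W$ is closed under nonempty prefixes. Hence, for $c\in\Sigma\cup\{x\}$,
$$B(\sigma c)=\{(u,f\,c(u))\mid(u,f)\in B(\sigma),\ f\,c(u)\in W\},$$
which depends only on $B(\sigma)$ and $c$. Start with the patterns of length one. At each length, extend the retained patterns by every symbol, and retain one pattern for each resulting behaviour. Let $E$ consist of all retained patterns. □

The number of *errors* of $\pi$ is $||S_1\setminus L(\pi)||+||S_0\cap L(\pi)||$.

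**Theorem 3** A $k$-block pattern with the fewest errors can be computed in time $n^{O(k)}$. In particular, for each fixed $k$, the consistency problem for $k$-block patterns is in P.

PROOF. We may assume $k\le n$. An example $w$ is generated by $\sigma_1(\xi_1)\cdots\sigma_r(\xi_r)$ exactly when there are a map $g:\{x_1,\dots,x_k\}\to W$ and a factorization $w=f_1\cdots f_r$ such that
$$(g(\xi_i),f_i)\in B(\sigma_i)\qquad(1\le i\le r).$$
So replacing a block by one with the same behaviour does not change the set of generated examples.

It therefore suffices to try the $n^{O(k)}$ patterns with all $\sigma_i\in E$, together with one constant pattern longer than every example. The errors of each are counted by trying the at most $n^{2k}$ maps $g$. □

Finally, we show that the exponent has to grow linearly with $k$.

**Theorem 4** Let $||\Sigma||\ge3$. Under the Exponential Time Hypothesis, the consistency problem for $k$-block patterns cannot be decided in time $f(k)n^{o(k)}$ for any computable $f$.

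PROOF. Take a graph on $\{1,\dots,N\}$ and distinct symbols $a,b,c$. Let $w=(a^Nc)^k$, and call its $k$ factors $a^N$ its *segments*. Put $g_p=a^{p-1}ba^{N-p}$.

The positive examples are $w$ and the strings obtained by replacing one segment by $a^{N+1}$ or by $a^{N^2+1}$. The negative examples are obtained from $w$ in two ways.

1. Replace a nonempty set of the symbols $c$ by $a$.
2. Replace two segments by $g_p$ and $g_{p'}$, where $p$ and $p'$ are equal or nonadjacent.

The total length is $2^{O(k)}N^{O(1)}$.

If $p_1,\dots,p_k$ is a clique, consider $\prod_{r=1}^k a^{p_r-1}x_ra^{N-p_r}c$. It generates all positive examples. Each negative example has the same length as this pattern and differs from it at one of its constants. So the pattern is consistent.

Conversely, let $\pi$ be a consistent $k$-block pattern. A substitution producing $w$ cannot supply a symbol $c$, since changing $c$ to $a$ in its values would produce a negative example. So $\pi=\pi_1c\cdots\pi_kc$, where each $\pi_r$ consists of variables and symbols $a$, and $|\pi_r|\le N$.

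Consider the positive example with $a^{N^2+1}$ in segment $r$. Some variable of $\pi_r$ receives a value longer than $N$, so it occurs in no other $\pi_{r'}$. As $\pi$ has at most $k$ variables, each $\pi_r$ has exactly one variable, and these variables are distinct.

Since $\pi_r$ generates both $a^N$ and $a^{N+1}$, its variable occurs once, say at position $p_r$. Then $\pi_r$ also generates $g_{p_r}$. The negative examples of the second kind now force $p_1,\dots,p_k$ to be a clique. The theorem follows from the lower bound for cliques stated in Section 2. □
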